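# Function Spaces One Basis at a Time: The Sharp Cost of Progressive Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive training builds a function encoder by fitting one basis function, freezing it, and repeating. When all tasks are observed at the same inputs, this is principal component analysis, and $r$ stages capture an $r$-dimensional task space. We determine what happens when each task has its own inputs and every stage is solved to global optimality. If the inputs are independent of the task, the relative loss after $n$ stages is at most $2\cdot3^{-n/r}$, with no incoherence or conditioning assumption. The base 3 is sharp: for every $\rho<1/3$ and every $K$, there is an instance on which every run has relative loss at least $\rho^{n/r}$ for all $n\le Kr$. Explaining 99% of the variance therefore takes between $4.19$ and $4.83$ times the intrinsic dimension in the worst case. If the inputs may depend on the task, no constant multiple of the dimension guarantees even 1%. For affine tasks with $m$ i.i.d. inputs, we show that the loss after $n$ stages has exact order $m^{-n(n-1)}$.

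## 1 Introduction

A basis for a family of functions can be learned all at once or one element at a time. Joint training needs the number of basis functions in advance. Sequential training finds this number along the way, but cannot revise its early choices. For principal component analysis (PCA) this costs nothing, because the optimal subspaces are nested.

We study the progressive training algorithm that Low et al. (2025) proposed for function encoders. They motivate it by analogy with PCA and use it to identify the intrinsic dimension of a task family. However, a function encoder fits each task on that task's own inputs, so each dataset has its own inner product. The best next basis function can then lie outside the task space, and freezing makes the choice permanent. *How many basis functions does progressive training need on an $r$-dimensional task space, if every stage is solved perfectly?*

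Our answer has three parts. (1) For inputs independent of the task, we prove that the worst case for relative loss $\varepsilon$ is $r\log_3(1/\varepsilon)+O(r)$. The lower bound allows each stage to optimize over all functions and to break ties arbitrarily. (2) For inputs that depend on the task, we show that the ratio to $r$ is unbounded at every accuracy. (3) On affine functions with i.i.d. inputs, we compute the large-sample behavior of the algorithm stage by stage. The loss there is very small, but it does not vanish at the intrinsic dimension.

## 2 Related Work

**Function encoders:** Ingebrand et al. (2025) represent tasks by least-squares coefficients in a learned basis. Low et al. (2025) add progressive training and pruning, support both with experiments, and prove generalization bounds for a fixed basis. To our knowledge, the number of stages that progressive training requires has not been analyzed.

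**Weighted low-rank approximation:** On a finite input set, the training objective is a weighted low-rank approximation problem. It is classical that its solutions need not be nested (Gabriel & Zamir, 1979; Srebro & Jaakkola, 2003). Even the rank-one problem is NP-hard (Gillis & Glineur, 2011). We quantify the cost that remains when the rank-one stages are solved exactly.

**Greedy low-rank optimization:** Closely related greedy schemes were analyzed by Shalev-Shwartz et al. (2011), Khanna et al. (2017), and Axiotis & Sviridenko (2021). The latter two obtain $O(\kappa r\log(1/\varepsilon))$ steps, where $\kappa$ is a rank-restricted condition number. Axiotis & Sviridenko also give an $\Omega(\kappa r)$ lower bound for general convex objectives. In our problem, a single unobserved entry makes $\kappa$ infinite. Other guarantees depend on the ambient matrix size (Wang et al., 2015), or on a norm of the solution and a power of $1/\varepsilon$ (Bhaskara et al., 2021). Under independence, our bound has none of these dependencies, and its exponent is sharp.

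**Adaptive sampling and hard instances:** Measuring progress against a random element of the residual is an idea from adaptive sampling (Deshpande et al., 2006) and randomly pivoted Cholesky (Chen et al., 2025; Epperly, 2026). Those algorithms actually take the random step. A greedy stage gains at least as much, but can leave a less favorable residual. Our lower bound uses slightly superior decoys, as in the classical examples for greedy set cover (Johnson, 1974). The new difficulty is that the decoys must beat every function on the input space. One Fourier estimate we use for this resembles the analysis of hidden matching by Gavinsky et al. (2007).

## 3 Progressive Training as Greedy Subspace Selection

An *instance* is the law of a dataset $(f,X)$, consisting of a task $f:\mathcal X\to\mathbb R$ and inputs $X=(x_1,\dots,x_m)$, possibly with repetitions. Write $\mu_X$ for the empirical measure, $\mu_X(g)$ for the average of $g$, and $\|g\|_X^2=\mu_X(g^2)$. Basis functions spanning a space $U$ have loss

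$$
L(U)=\mathbb E\min_{g\in U}\|f-g\|_X^2. \tag{1}
$$

This is the offline objective of Low et al. without the ridge term. A ridge penalty on the coefficients vanishes as the basis is scaled up, so (1) is the infimum of the penalized loss over bases of $U$.

The *dimension* $r$ of the instance is the least dimension of a function space containing $f$ almost surely. We assume that $r$ is finite, that the coordinates of $f$ have finite second moments, and that $L(\{0\})<\infty$. A jointly optimal basis of size $r$ has zero loss. We call the instance *independent* if $f$ and $X$ are independent. The points within $X$ may still depend on each other arbitrarily.

A *$\delta$-run* of progressive training is a sequence $U_0=\{0\}$, $U_{b+1}=U_b+\mathbb R\psi_{b+1}$, with

$$
L(U_{b+1})\le\inf_\psi L(U_b+\mathbb R\psi)+\delta,
$$

where $\psi$ ranges over all measurable functions. Earlier basis functions stay frozen, while all coefficients are refitted. The run is *exact* if $\delta=0$. We write $L_n=L(U_n)$ and call $L(U)-L(U+\mathbb R\psi)$ the *gain* of $\psi$.

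Write $f=\vartheta^\top v$ with $v=(v_1,\dots,v_r)^\top$ a basis of the task space. Let $R$ be the residual of $v$ after projection onto $U$ in $L^2(\mu_X)$, and let $C_X(U)=\mu_X(RR^\top)$.

**Proposition 1.** *We have $C_X(U+\mathbb R\psi)=C_X(U)-yy^\top$, where*

$$
y=\mu_X(R\psi)/\operatorname{dist}_X(\psi,U),
$$

*with $y=0$ if the distance vanishes. For an independent instance, $v$ can be chosen so that $L(U)=\mathbb E\operatorname{tr}C_X(U)$ for all $U$.*

*Proof.* The first claim is one Gram–Schmidt step. For the second, $L(U)=\mathbb E\,\vartheta^\top C_X(U)\vartheta$, and we choose $v$ so that $\mathbb E\vartheta\vartheta^\top=I$. ∎

## 4 Determining the Number of Basis Functions

### 4.1 A Distribution-Free Upper Bound

**Theorem 1.** *On an independent instance of dimension $r$, every $\delta$-run satisfies*

$$
L_n\le2\cdot3^{-n/r}L_0+3r\delta.
$$

*Exact runs also satisfy $L_n\le(1-1/r)^nL_0$.*

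The proof is in Appendix A. It uses only inner products, so it also covers vector-valued outputs.

Here is a heuristic for the number 3. Suppose the residual eigenvalues are spread geometrically between $\rho$ and $1$. A random element of the task space gains about $\operatorname{tr}C^2/\operatorname{tr}C\approx(1+\rho)/2$. A function that merely lowers the top eigenvalue from $1$ to $\rho$ gains $1-\rho$, and reproduces the spectrum at scale $\rho^{1/r}$. The algorithm prefers the second function when $\rho<1/3$.

A related bound covers task families that are only approximately low-dimensional.

**Proposition 2.** *Consider an independent instance of any dimension, fix $r\ge1$, and let $L^*=\inf_{\dim U\le r}L(U)$. For $0<\varepsilon<L_0$, every exact run has $L_n\le L^*+\varepsilon$ once*

$$
n\ge(r+2)\bigl(L^*/\varepsilon+\ln(L_0/\varepsilon)\bigr).
$$

### 4.2 A Matching Lower Bound

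**Theorem 2.** *Let $0<\rho<1/3$ and $K\in\mathbb N$. For infinitely many $r$, there is an independent instance of dimension $r$ on a finite input set such that exact runs exist and all of them satisfy*

$$
L_n\ge\rho^{n/r}L_0\qquad(0\le n\le Kr).
$$

The proof is in Appendix B. To combine the two theorems, let $\operatorname{Over}(\varepsilon)$ be the supremum of $n/r$ over independent instances, exact runs, and stages $n$ with $L_n>\varepsilon L_0$. For every $\varepsilon\in(0,1)$,

$$
\log_3(1/\varepsilon)\le\operatorname{Over}(\varepsilon)\le\log_3(2/\varepsilon).
$$

PCA of the learned coefficients does not detect the excess. On these instances, after $Kr$ stages and orthonormalization under the marginal input law, the coefficient covariance has a geometric spectrum with no elbow. For $K\ge6$ and $\rho$ near $1/3$, its 99% effective rank exceeds $4r$ (Appendix B.3).

### 4.3 Task-Dependent Inputs

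Independence can fail when data come from trajectories, since the dynamics determine which states are visited. Without it, no bound in terms of $n/r$ is possible.

**Theorem 3.** *For every $K\in\mathbb N$ and $\varepsilon\in(0,1)$, there is an instance of some dimension $r$ on a finite input set such that exact runs exist and all of them satisfy $L_{Kr}\ge(1-\varepsilon)L_0$.*

This is also proved in Appendix B.

## 5 A Worked Example on Affine Functions

We now consider the degree-one version of the polynomial benchmark of Low et al., on a grid. Let $\mathcal X\subset[-1,1]$ be symmetric about zero, with $G\ge3$ points. Tasks are $f(x)=\vartheta_1+\vartheta_2x$, with independent coefficients uniform on $[-1,1]$. The $m$ inputs are i.i.d. uniform on $\mathcal X$ and independent of $f$. Define the Pell numbers by $P_0=0$, $P_1=1$, and $P_{j+2}=2P_{j+1}+P_j$.

**Theorem 4.** *Fix $n$ with $P_{n+1}<G$. For each $m$, take any $\delta_m$-run, where $\delta_m$ decays faster than every power of $m$. As $m\to\infty$,*

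$$
L_n=(c_n+o(1))\,m^{-n(n-1)}\qquad\text{with }c_n>0.
$$

*The space $U_n$ converges to a span of polynomials of degrees $P_0,\dots,P_{n-1}$, that is, $0,1,2,5,12,\dots$. When $G>5$, we have $c_2=\operatorname{Var}(x^2)/3$.*

The proof is in Appendix C. Thus no fixed number of stages guarantees zero loss, even with $r=2$ and i.i.d. inputs. The loss at the intrinsic dimension is only of order $m^{-2}$, which is consistent with the plateaus that Low et al. observe.

## 6 Conclusion & Future Work

Dataset-specific inputs cost progressive training a worst-case factor of $\log_3(1/\varepsilon)+O(1)$ in basis size, and an unbounded factor if the inputs depend on the task. These results concern ideal stages, not the dynamics of a neural optimizer. In Theorem 2, the dimension may depend on $K$, and the datasets are very large and are not i.i.d. samples from a common law. The sharp rate for each fixed $r$, and the worst case under i.i.d. sampling, remain open.

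## 7 Reproducibility Statement

All results are proved in the text or the appendices. None relies on numerical computation.

## Appendix A Upper Bounds

### A.1 Proof of Theorem 1

We first bound the gain below by a linear function of the residual eigenvalues. We then use interlacing to build a contracting potential. Ratios $0/0$ are read as zero.

**Lemma 1.** *Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $C=C_X(U)$, and let $t=\operatorname{tr}C$. On an independent instance, the supremum of the gain is at least*

$$
\Bigl(1+\frac2r\Bigr)\mathbb E\sum_{i=1}^r\frac{\lambda_i^2}{t+2\lambda_i}. \tag{2}
$$

*Proof.* Take $\psi=u^\top v$ with $u$ uniform on the unit sphere. By Proposition 1, the trace drops by $u^\top C^2u/u^\top Cu$. In an eigenbasis of $C\ne0$, Cauchy–Schwarz gives

$$
\mathbb E_u\frac{u_i^2}{u^\top Cu}\ge\frac{(\mathbb E_uu_i^2)^2}{\mathbb E_u[u_i^2\,u^\top Cu]}=\frac{r(r+2)}{r^2(t+2\lambda_i)}.
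$$

Multiply by $\lambda_i^2$, sum over $i$, and average over $X$. ∎

By Cauchy–Schwarz, (2) is at least $L(U)/r$. This proves the bound $(1-1/r)^n$. For the main bound, set

$$
\theta=3^{-1/r},\qquad S_j=\sum_{i=1}^r\theta^{j(i-1)}=\frac{1-3^{-j}}{1-\theta^j},\qquad c=\frac{S_2}{S_1S_2+2S_3},
$$

$$
a_i=c\,\theta^{i-1},\qquad g_i=\Bigl(1+\frac2r\Bigr)\Bigl(2a_i(1-a_i)-\sum_ja_j^2\Bigr).
$$

Since $\lambda^2/z\ge2a\lambda-a^2z$, the quantity (2) is at least $\sum_ig_i\,\mathbb E\lambda_i$. Define

$$
\bar g=\frac1{S_1}\sum_i\theta^{i-1}g_i,\qquad \nu_i=\theta^{-i}\sum_{j\le i}\theta^{j-1}(g_j-\bar g),
$$

so that $\nu_0=\nu_r=0$.

**Lemma 2.** *We have $\bar g\ge1-\theta$ and $0\le\nu_i\le1/2$.*

*Proof.* Let $w=(1-\theta)/(1+\theta)=\tanh(\ln3/(2r))$. Then $2/r\ge4w/\ln3\ge10w/3$. Direct computation gives

$$
\frac{S_2}{S_1}=\frac23(1+w),\qquad\frac{2S_3}{S_1S_2}=\frac{13w}{3+w^2}.
$$

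Therefore

$$
S_1\bar g=\Bigl(1+\frac2r\Bigr)cS_2\ge\frac23\cdot\frac{(1+10w/3)(1+w)}{1+13w/3}\ge\frac23=S_1(1-\theta).
$$

For the second claim we may assume $r\ge2$. Since $S_3/S_2\ge S_2/S_1\ge2/3$, we have $c\le1/(S_1+4/3)<1/2$. Hence, for $j<k$,

$$
0\le g_j-g_k\le2(1+2/r)\,c\,(\theta^{j-1}-\theta^{k-1}).
$$

Now $\theta^i\nu_i=S_1^{-1}\sum_{j\le i<k}\theta^{j-1}\theta^{k-1}(g_j-g_k)$. Summing the geometric series, with $x=\theta^i$, gives

$$
0\le\nu_i\le\frac{3(1+2/r)cS_1}{1+\theta}\cdot\frac{(1-x)(x-1/3)}{x}.
$$

As $S_1\le r$, we have $(1+2/r)cS_1\le(r+2)/(r+4/3)\le6/5$. Also $1+\theta\ge3/2$, and the last factor is at most $4/3-2/\sqrt3<1/5$. Thus $\nu_i\le12/25$. ∎

*Proof of Theorem 1.* Let $\Lambda_i^b=\mathbb E\lambda_i(C_X(U_b))$ and $\Phi_b=\sum_i(1-\nu_i)\Lambda_i^b$. By Lemma 2, $L_b/2\le\Phi_b\le L_b$. Proposition 1 and eigenvalue interlacing give $\Lambda_i^{b+1}\ge\Lambda_{i+1}^b$ for $i<r$. Consequently,

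$$
\Phi_{b+1}=L_{b+1}-\sum_{i<r}\nu_i\Lambda_i^{b+1}\le\sum_i(1-g_i-\nu_{i-1})\Lambda_i^b+\delta.
$$

The identity $\theta\nu_i=\nu_{i-1}+g_i-\bar g$ shows that

$$
1-g_i-\nu_{i-1}=1-\bar g-\theta\nu_i\le\theta(1-\nu_i).
$$

Hence $\Phi_{b+1}\le\theta\Phi_b+\delta$, and $L_n\le2\theta^nL_0+2\delta/(1-\theta)$. Finally, $2/(1-\theta)=3S_1\le3r$. ∎

### A.2 Proof of Proposition 2

Let $h$ be the sum of the $r$ largest eigenvalues of $C_X(U_b)$. If $\dim U\le r$, the matrix $C_X(U_b)-C_X(U_b+U)$ has rank at most $r$ and lies between $0$ and $C_X(U_b)$. Its trace is therefore at most $h$. It follows that $\mathbb Eh\ge x_b:=L_b-L^*$.

Apply Lemma 1 in the true dimension, drop its prefactor, and keep the first $r$ terms. By Cauchy–Schwarz, as long as $x_b>0$,

$$
x_b-x_{b+1}\ge\mathbb E\frac{h^2}{(r+2)t}\ge\frac{x_b^2}{(r+2)(x_b+L^*)}.
$$

A recursion of this form also appears in Chen et al. (2025). The function $\ln x-L^*/x$ is increasing and concave, with derivative $(x+L^*)/x^2$. If $x_n>\varepsilon$, it has therefore dropped by at least $1/(r+2)$ at each of the first $n$ stages. This forces $n/(r+2)<\ln(L_0/\varepsilon)+L^*/\varepsilon$. ∎

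## Appendix B Lower Bounds

### B.1 The Instances

Let $B$ be a power of two, let $h_1,\dots,h_B\in\{\pm1\}^B$ be orthogonal, and put $E_l=h_lh_l^\top/B$. A *schedule* consists of switches $\omega_1,\dots,\omega_B\in\{0,1\}$ and labels $\kappa\in[M]$. Each label has a direction $l(\kappa)\in[B]$ and a rational probability $p_\kappa>0$, with $\sum_\kappa p_\kappa=1$. Define

$$
g_\kappa=\omega_{l(\kappa)}Bp_\kappa,\qquad\lambda_l^\kappa=B\sum_{\kappa'\ge\kappa,\ l(\kappa')=l}p_{\kappa'}.
$$

For $1\le J<M$, the schedule is *$J$-admissible* if every $\kappa\le J$ satisfies:

- **(A)** $g_\kappa>g_{\kappa'}$ for all $\kappa'>\kappa$.
- **(B)** $\sum_l\lambda_l(g_\kappa-\omega_l\lambda_l)>0$ for both $\lambda=\lambda^\kappa$ and $\lambda=\lambda^{\kappa+1}$.

Condition (A) makes the current decoy better than later ones, and implies $\omega_{l(\kappa)}=1$. Condition (B) makes it better than elements of the task space.

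Fix such a schedule, a small rational $\tau>0$, and a large integer $d$. Constants in $O(\cdot)$ may depend on the schedule and $\tau$, but never on $d$. Set $r=Bd$ and view $\mathbb R^r=\mathbb R^d\otimes\mathbb R^B$ as $d$ blocks.

**Inputs.** An input is $x=(k,\zeta,v)\in[M]^d\times\{\pm1\}^d\times\{\pm1\}^r$. Under the reference measure $\mu$, all coordinates are independent, each $k_i$ has law $p$, and the signs are uniform. Norms, distances and orthogonality of functions refer to $L^2(\mu)$ unless marked by $X$.

**Datasets.** Independently draw uniform signs $s\in\{\pm1\}^{d\times M}$ and a uniform signed permutation $Q$, written $(Qy)_j=\sigma_jy_{\pi(j)}$. Given $(Q,s)$, define $\mu_X$ by the following procedure.

1. Draw $(k,\zeta)$ as under $\mu$. Let $y\in\{\pm1\}^r$ have $i$th block $\zeta_is_{ik_i}h_{l(k_i)}$.
2. Set $\eta=0$ with probability $\tau$, and $\eta=1-\tau$ otherwise. Draw independent signs $\xi_1,\dots,\xi_r$ of mean $\eta$.
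3. Set $v=Q(\xi\circ y)$, where $\circ$ is the entrywise product.

These finitely many measures have rational masses. They are therefore empirical measures of input lists of a common length $m$. We use two facts:

- **(F1)** $\mu_X\ge\tau\mu$, because of the event $\eta=0$.
- **(F2)** If we draw $(Q,s)$ and then $x\sim\mu_X$, then $x$ has law $\mu$ and is independent of $(s,\xi)$. Indeed, the signs $\sigma$ make $v$ uniform given $(k,\zeta,s,\xi)$.

**Tasks.** Let $\Sigma=Q(I_d\otimes\sum_l\omega_lE_l)Q^\top$, an orthogonal projection. Take $f(x)=\vartheta^\top v$ with $\vartheta=\Sigma\vartheta_0$, where $\vartheta_0$ is an independent uniform sign vector. Then $L(U)=\mathbb E\operatorname{tr}(\Sigma C_X(U))$. The dimension is $r$, since $\mathbb E\Sigma$ is a positive multiple of $I$. If all switches equal $1$, then $\Sigma=I$ and the instance is independent.

**Decoys.** Define

$$
z_{i\kappa}=p_\kappa^{-1/2}\zeta_i\mathbf 1\{k_i=\kappa\},\qquad z_\kappa=(z_{i\kappa})_{i\le d},\qquad Z_\kappa=\operatorname{span}_i z_{i\kappa}.
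$$

The decoys are orthonormal under every $\mu_X$. Let $w$ be the vector listing all the $z_{i\kappa}$ and $v_j$. Its entries are orthonormal under $\mu$, and we call their span $W$.

With $\eta_j=\mathbb E\eta^j$, the matrix $A_\kappa=\mu_X(vz_\kappa^\top)$ has columns

$$
a_{i\kappa}=\eta_1\sqrt{p_\kappa}\,s_{i\kappa}\,Q(\mathbf e_i\otimes h_{l(\kappa)}). \tag{3}
$$

Thus $A_\kappa^\top\Sigma A_\kappa=\gamma_\kappa I$, where $\gamma_\kappa=\eta_1^2g_\kappa$. Moreover,

$$
\mu_X(vv^\top)=Q\Bigl(I_d\otimes\sum_l(1-\eta_2+\eta_2\lambda_l^1)E_l\Bigr)Q^\top\preceq BI. \tag{4}
$$

A *state of phase $\kappa\le J$* is a space

$$
U=Z_1\oplus\dots\oplus Z_{\kappa-1}\oplus\{\alpha^\top z_\kappa:\alpha\in F\},
$$

where $F$ is a proper subspace of $\mathbb R^d$, with orthogonal projection $P_F$. In such a state,

$$
R=v-\sum_{\kappa'<\kappa}A_{\kappa'}z_{\kappa'}-A_\kappa P_Fz_\kappa. \tag{5}
$$

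Write $C=C_X(U)$ and $\gamma=\gamma_\kappa$. By Proposition 1, the gain of $\psi\notin U$ is

$$
\mathcal G(\psi)=\mathbb E\frac{N_X(\psi)}{D_X(\psi)},\qquad N_X(\psi)=|\Sigma\mu_X(R\psi)|^2,\qquad D_X(\psi)=\operatorname{dist}_X(\psi,U)^2.
$$

Both quadratic forms depend only on $\psi$ modulo $U$. We use the same symbols for their bilinear forms.

### B.2 Global Optimality of the Decoys

The first lemma says that functions orthogonal to $W$ remain almost orthogonal to it on a typical dataset.

**Lemma 3.** *If $\varphi\perp W$, then $\mathbb E|\mu_X(\varphi w)|^2=O(1/d)\,\|\varphi\|^2$.*

*Proof.* Expand $\varphi=\sum_{S\subseteq[d],\,T\subseteq[r]}c_{S,T}(k)\,\zeta_Sv_T$ in products of signs. Flipping $\sigma_j$ flips $v_j$ under $\mu_X$, and flipping row $i$ of $s$ flips $\zeta_i$. These operations preserve the law of $(Q,s)$. Hence distinct pairs $(S,T)$ make orthogonal contributions to each entry of $\mu_X(\varphi w)$. It suffices to treat a single term $\varphi=c(k)\zeta_Sv_T\perp W$.

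Assign $z_{i\kappa}$ to block $i$, and $v_j$ to the block containing $\pi(j)$. Under $\mu_X$, an entry of $w$ assigned to block $i$ equals $\zeta_i$ times a function of $(k_i,\xi)$. Let $I$ be the set of blocks that meet $\pi(T)$ an odd number of times. Averaging over $\zeta$ shows that the corresponding entry of $\mu_X(\varphi w)$ vanishes unless $S\triangle I=\{i\}$. So at most $M+B$ entries are nonzero. There are three cases.

*Case $T=\emptyset$.* Only $S=\{i\}$ matters. Orthogonality to the decoys gives $\mathbb E[c\mid k_i]=0$, so all entries vanish.

*Case $S=\emptyset$, $|T|=1$.* Here $I=\{i\}$ with $i$ uniform, and each entry has magnitude at most $\|\mathbb E[c\mid k_i]\|$. Orthogonality to $v$ gives $\mathbb Ec=0$. Independence of the $k_i$ then gives $\sum_i\|\mathbb E[c\mid k_i]\|^2\le\|c\|^2$, which proves the claim.

*Remaining case.* Let $j=|T|\ge1$. Averaging over $\xi$ bounds each entry by $(1-\tau)^{j-1}\|c\|$. Two elements of $\pi(T)$ share a block with probability at most $\binom j2/d$. Otherwise $|I|=j$, and $|S\triangle I|=1$ requires one of the following:

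- $|S|=j-1\ge1$ and $S\subset I$, which has probability at most $j/d$;
- $|S|=j+1$ and $I\subset S$, which has probability at most $(j+1)/d$.

Thus $\mathbb P(|S\triangle I|=1)\le2j^2/d$. Since $\sup_jj^2(1-\tau)^{2j-2}<\infty$, the claim follows. ∎

The next lemma shows that each available decoy is an exact stationary point of the gain.

**Lemma 4.** *In a state of phase $\kappa$, let $\psi_0=\alpha^\top z_\kappa$ with $\alpha\perp F$ and $|\alpha|=1$. Then $N_X(\psi_0)=\gamma$ and $D_X(\psi_0)=1$. For every function $\varphi$,*

$$
\mathbb E\bigl[N_X(\psi_0,\varphi)-\gamma D_X(\psi_0,\varphi)\bigr]=0.
$$

*Proof.* Under every $\mu_X$, the function $\psi_0$ is a unit vector orthogonal to $U$, and $\mu_X(R\psi_0)=A_\kappa\alpha=\Sigma A_\kappa\alpha$. This gives the first two claims, together with

$$
D_X(\psi_0,\varphi)=\mu_X(\psi_0\varphi),\qquad N_X(\psi_0,\varphi)=\mu_X(\varphi\,\alpha^\top A_\kappa^\top R).
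$$

It remains to show that $\mathbb E[\alpha^\top A_\kappa^\top R\mid x]=\gamma\psi_0(x)$ in the experiment of (F2). The last term of (5) contributes zero because $\alpha\perp F$. The terms with $\kappa'<\kappa$ carry factors $s_{i\kappa}s_{i\kappa'}$, whose conditional mean is zero. Finally, writing $\xi^{(i)}$ for the $i$th block of $\xi$,

$$
a_{i\kappa}^\top v=\eta_1\sqrt{p_\kappa}\,s_{i\kappa}s_{ik_i}\zeta_i\,\bigl\langle h_{l(\kappa)},\xi^{(i)}\circ h_{l(k_i)}\bigr\rangle.
$$

By (F2), its conditional mean is $\eta_1^2B\sqrt{p_\kappa}\,\zeta_i\mathbf 1\{k_i=\kappa\}=\gamma z_{i\kappa}$. ∎

We next compare the decoys with the task space.

**Lemma 5.** *For sufficiently small $\tau$, there is $c_0>0$, independent of $d$, such that the following holds in every state. The matrix $\Gamma=\gamma C-C\Sigma C$ has all diagonal entries at least $c_0$, and for every fixed $u\in\mathbb R^r$,*

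$$
\mathbb E\Bigl|\sum_{j\ne j'}u_ju_{j'}\Gamma_{jj'}\Bigr|=O(d^{-1/2})\,|u|^2.
$$

*Proof.* Put $\tilde\lambda_l^\kappa=1-\eta_2+\eta_2\lambda_l^1-\eta_1^2(\lambda_l^1-\lambda_l^\kappa)$. Let $P$ be the projection obtained by conjugating $P_F$ with $\operatorname{diag}(s_{1\kappa},\dots,s_{d\kappa})$. By (3)–(5),

$$
Q^\top CQ=\sum_l\bigl(\tilde\lambda_l^\kappa(I-P)+\tilde\lambda_l^{\kappa+1}P\bigr)\otimes E_l. \tag{6}
$$

Every diagonal entry of $E_l$ equals $1/B$. Hence each diagonal entry of $\Gamma$ is a convex combination of the two numbers

$$
\frac1B\sum_l\lambda_l(\gamma-\omega_l\lambda_l),\qquad\lambda\in\{\tilde\lambda^\kappa,\tilde\lambda^{\kappa+1}\}.
$$

As $\tau\to0$, we have $\tilde\lambda^\kappa\to\lambda^\kappa$ and $\gamma\to g_\kappa$. Condition (B) now gives the first claim.

The matrix $Q^\top\Gamma Q$ depends only on $s$ and has operator norm $O(1)$. Averaging over $\sigma$ and $\pi$, the off-diagonal sum has second moment at most $2|u|^4\|\Gamma\|_F^2/(r(r-1))=O(|u|^4/d)$. ∎

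Fix $\tau$ as in Lemma 5. We can now compare the decoys with all functions.

**Lemma 6.** *There is $c_1>0$ such that, for all sufficiently large $d$, in every state of phase $\kappa\le J$, every unit $\psi\perp U$ satisfies*

$$
\mathcal G(\psi)\le\gamma_\kappa-c_1\operatorname{dist}(\psi,Z_\kappa)^2.
$$

*Proof.* Write $\psi=\ell+\varphi$, where $\varphi\perp W$ and

$$
\ell=\alpha^\top z_\kappa+\sum_{\kappa'>\kappa}\beta_{\kappa'}^\top z_{\kappa'}+u^\top v,\qquad\alpha\perp F.
$$

Let $\Delta^2=|\beta|^2+|u|^2+\|\varphi\|^2=\operatorname{dist}(\psi,Z_\kappa)^2$.

*Step 1: removing $\varphi$.* Project $\varphi$ onto $W$ in $L^2(\mu_X)$, and let $\varphi_X$ be the component of this projection in $W\cap U^\perp$. By (F1), the Gram matrix of $w$ under $\mu_X$ is at least $\tau I$. Lemma 3 therefore gives

$$
\mathbb E\|\varphi_X\|^2=O(\Delta^2/d). \tag{7}
$$

The entries of $R$ lie in $W$, and $\operatorname{dist}_X(\varphi,W)^2\ge\tau\|\varphi\|^2$ by (F1). Hence

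$$
\frac{N_X(\psi)}{D_X(\psi)}\le H_X(\ell+\varphi_X,\|\varphi\|),\qquad H_X(\chi,t):=\frac{N_X(\chi)}{D_X(\chi)+\tau t^2}.
$$

On $(W\cap U^\perp)\times\mathbb R$, both quadratic forms in $H_X$ have norm $O(1)$ by (4), and the denominator is at least $\tau(\|\chi\|^2+t^2)$. So $H_X=O(1)$ away from the origin, and its first two derivatives are $O(1)$ outside the ball of radius $1/2$. It follows that

$$
H_X(\ell+\varphi_X,\|\varphi\|)\le H_X(\ell,\|\varphi\|)+\nabla H_X(\ell,\|\varphi\|)\cdot(\varphi_X,0)+O(\|\varphi_X\|^2).
$$

For $\|\varphi_X\|\le1/2$ this is Taylor's theorem, and otherwise it follows from boundedness.

Let $\psi_0=\alpha^\top z_\kappa/|\alpha|$, or any unit element of $Z_\kappa\cap U^\perp$ if $\alpha=0$. The unit vectors $(\ell,\|\varphi\|)$ and $(\psi_0,0)$ are at distance at most $\sqrt2\Delta$, so the gradients at these points differ by $O(\Delta)$. Furthermore,

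$$
\nabla H_X(\psi_0,0)\cdot(\varphi_X,0)=2\bigl(N_X(\psi_0,\varphi)-\gamma D_X(\psi_0,\varphi)\bigr),
$$

which has mean zero by Lemma 4. With (7), we obtain

$$
\mathcal G(\psi)\le\mathbb EH_X(\ell,\|\varphi\|)+O(\Delta^2d^{-1/2}). \tag{8}
$$

*Step 2: removing cross terms.* Put $q=A_\kappa\alpha+\sum_{\kappa'>\kappa}A_{\kappa'}\beta_{\kappa'}$, so that $\mu_X(R\ell)=q+Cu$. Then $H_X(\ell,\|\varphi\|)=(N_0+N_1)/(D_0+D_1)$, where

$$
\begin{aligned}
N_0&=q^\top\Sigma q+u^\top C\Sigma Cu,& N_1&=2u^\top C\Sigma q,\\
D_0&=|\alpha|^2+|\beta|^2+u^\top Cu+\tau\|\varphi\|^2,& D_1&=2u^\top q.
\end{aligned}
$$

The map $s\mapsto-s$ fixes $N_0,D_0$ and negates $N_1,D_1$. In particular, $\tau\le D_0\pm D_1\le O(1)$. Averaging over this map gives

$$
\frac{N_0D_0-N_1D_1}{D_0^2-D_1^2}=\frac{N_0}{D_0}+O(N_1^2+D_1^2).
$$

Given $s$, each of $q$ and $C\Sigma q$ is $Q$ times a fixed vector of length $O(1)$. Thus $\mathbb E(N_1^2+D_1^2)=O(|u|^2/r)$, and

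$$
\mathbb EH_X(\ell,\|\varphi\|)=\mathbb E[N_0/D_0]+O(\Delta^2/d). \tag{9}
$$

*Step 3: the remaining gap.* By (6), neither $C$ nor $D_0$ depends on the signs $s_{i\kappa'}$ with $\kappa'>\kappa$. Averaging over those signs replaces $q^\top\Sigma q$ by $\gamma|\alpha|^2+\sum_{\kappa'>\kappa}\gamma_{\kappa'}|\beta_{\kappa'}|^2$. Therefore

$$
\gamma-\mathbb E\frac{N_0}{D_0}=\mathbb E\,\frac{\sum_{\kappa'>\kappa}(\gamma-\gamma_{\kappa'})|\beta_{\kappa'}|^2+\gamma\tau\|\varphi\|^2+u^\top\Gamma u}{D_0}.
$$

By (A) and Lemma 5, this is at least $c\Delta^2-O(\Delta^2d^{-1/2})$, with $c>0$ independent of $d$. Combining this with (8) and (9) proves the lemma. ∎

### B.3 Proofs of Theorems 2 and 3

Exact runs exist because (F1) makes the gain continuous on the unit sphere of $U^\perp$, for every $U$. By Lemmas 4 and 6, the optimal choices in a state of phase $\kappa$ are, modulo $U$, precisely the nonzero elements of $Z_\kappa\cap U^\perp$.

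By induction, every exact run gains $\gamma_\kappa$ at each of the stages $(\kappa-1)d+1,\dots,\kappa d$, for every $\kappa\le J$. Equation (4) and $\eta_2\ge\eta_1^2$ give $L_0\ge d\sum_\kappa\gamma_\kappa$. Hence

$$
\frac{L_{\kappa d}}{L_0}\ge1-\frac{g_1+\dots+g_\kappa}{g_1+\dots+g_M}\qquad(\kappa\le J), \tag{10}
$$

and $L_n$ is affine in $n$ between these stages. It remains to choose the schedules.

*Proof of Theorem 2.* Fix $\rho'\in(\rho,1/3)$. For large $B$, choose a rational $\theta>0$ with $\rho_*:=\theta^B\in(\rho,\rho')$. Since $\theta\to1$ as $B\to\infty$, we can ensure that

$$
\frac{1+\rho_*}{1+\theta}<1-\rho_*. \tag{11}
$$

Set all switches to $1$, and take $J=KB$, $M=J+2B$, and $l(\kappa)\equiv\kappa\pmod B$. Let

$$
p_\kappa=\begin{cases}(1-\theta)\theta^{\kappa-1},&\kappa\le J+B,\\(1-\theta)\theta^{\kappa-1}/(1-\rho_*),&\kappa>J+B.\end{cases}
$$

These probabilities sum to one. Condition (A) holds because $\rho_*<1-\rho_*$.

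For $\kappa\le J+1$, the vector $\lambda^\kappa$ is a permutation of $\frac{g_\kappa}{1-\rho_*}(1,\theta,\dots,\theta^{B-1})$. By (11),

$$
\frac{\sum_l(\lambda_l^\kappa)^2}{\sum_l\lambda_l^\kappa}=\frac{g_\kappa(1+\rho_*)}{(1-\rho_*)(1+\theta)}<g_\kappa.
$$

Since $g_{\kappa+1}<g_\kappa$ for $\kappa\le J$, both parts of (B) follow.

Now (10) gives $L_{\kappa d}/L_0\ge\theta^\kappa=\rho_*^{\kappa d/r}$. Convexity of $n\mapsto\rho_*^{n/r}$ extends this to all $n\le Jd=Kr$. Every sufficiently large $d$ works. ∎

We also verify the claim about coefficients in Section 4.2. After $Kr$ stages, the $z_{i\kappa}$ with $\kappa\le J$ form an orthonormal basis of the learned space. Their coefficients $\vartheta^\top a_{i\kappa}$ are centered and uncorrelated, with variances $\gamma_1\theta^{\kappa-1}$. Any other orthonormal basis gives the same spectrum. The top $4r$ eigenvalues carry a fraction $(1-\rho_*^4)/(1-\rho_*^K)$ of the total, which is below $0.99$ for $K\ge6$ and $\rho_*$ near $1/3$.

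*Proof of Theorem 3.* Take $B=2$, $\omega=(1,0)$, $J=2K$, and $M\ge1+2J/\varepsilon$. Let $p_*=1/(9M^2)$. Give the labels $\kappa<M$ direction $1$ and strictly decreasing rational probabilities in $[p_*,2p_*]$. Give label $M$ direction $2$ and the remaining probability, which exceeds $1/2$.

Condition (A) holds since $g_M=0$. In (B), we have $\lambda_1\le4Mp_*$, $\lambda_2\ge1$, and $g_\kappa\ge2p_*$. The sum there is thus at least $2p_*-16M^2p_*^2>0$. Finally, (10) gives

$$
L_{Kr}/L_0\ge1-2J/(M-1)\ge1-\varepsilon.\qquad∎
$$

## Appendix C Proof of Theorem 4

Let $\mu$ be uniform on $\mathcal X$. Inner products are in $L^2(\mu)$, and constants may depend on $\mathcal X$ and $n$.

Set $q_0=1$ and $q_1=x/\|x\|$. For $j\le n-1$, write the component of $q_jq_{j+1}^2$ orthogonal to $q_0,\dots,q_{j+1}$ as $\nu_jq_{j+2}$, with $\|q_{j+2}\|=1$. By induction, this component is a polynomial of exact degree $P_{j+2}<G$. It is therefore nonzero on $\mathcal X$, and we may take $\nu_j>0$.

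We prove the following statements by induction on $j\le n$, as $m\to\infty$.

1. $U_j\to\operatorname{span}(q_0,\dots,q_{j-1})$.
2. The projection of $f$ onto $U_j^\perp$ has second-moment operator $A_j^2(a\otimes a+t_j^2\,b\otimes b)$, where $a,b$ are orthonormal, $a\to q_j$, and $b\to q_{j+1}$.
3. Both $m^{j(j-1)/2}A_j$ and $m^jt_j$ have positive finite limits.

For $j=0$, these hold with $A_0^2=1/3$ and $t_0=\|x\|<1$. Assume them for some $j<n$, and write $A=A_j$ and $t=t_j$. For large $m$, $t$ is bounded away from $1$ from below.

*Step 1: reduction to a smooth problem.* Let $\Delta=\mu_X-\mu$, so that $\mathbb E|\Delta|^p=O(m^{-p/2})$. The event $\Omega=\{\mu_X\ge\mu/2\}$ fails with exponentially small probability. Let $D$ be the bilinear form of $\operatorname{dist}_X(\cdot,U_j)^2$ on $U_j^\perp$. On $\Omega$ we have $D\succeq I/2$, and the Schur complement formula gives

$$
D(\varphi,\chi)=\langle\varphi,\chi\rangle+\Delta(\varphi\chi)+O(|\Delta|^2)\|\varphi\|\|\chi\|. \tag{12}
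$$

Up to a uniform, exponentially small error, the gain of $\psi\in U_j^\perp\setminus\{0\}$ is $A^2F(\psi)$, where

$$
F(\psi)=\mathbb E\Bigl[\mathbf 1_\Omega\frac{D(a,\psi)^2+t^2D(b,\psi)^2}{D(\psi,\psi)}\Bigr].
$$

Since $A$ decays at most polynomially, the chosen function, projected onto $U_j^\perp$, maximizes $F$ up to an error smaller than every power of $1/m$.

Near the unit sphere, $F$ differs from $(\langle a,\psi\rangle^2+t^2\langle b,\psi\rangle^2)/\|\psi\|^2$ by $O(m^{-1/2})$ in $C^2$ norm. The chosen function is therefore proportional to $a+\varphi$, with $\varphi\perp U_j+\mathbb Ra$ and $\varphi\to0$. For such perturbations,

$$
F(a+\varphi)=F(a)+2\langle y,\varphi\rangle-\|\varphi\|^2+t^2\langle b,\varphi\rangle^2+o(\|\varphi\|^2), \tag{13}
$$

where $2y$ is the gradient of $F$ at $a$.

*Step 2: the gradient.* For every sample, $D(a,\psi)^2/D(\psi,\psi)$ is maximal at $\psi=a$, so it contributes nothing to $y$. With $c=D(a,b)/D(a,a)$, differentiation gives

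$$
\langle y,\varphi\rangle=t^2\,\mathbb E\bigl[\mathbf 1_\Omega\,c\,(D(b,\varphi)-cD(a,\varphi))\bigr].
$$

By (12), $c=\Delta(ab)+O(|\Delta|^2)$, and so $\mathbb E[\mathbf 1_\Omega c]=O(1/m)$. Since $a\perp b$ and the inputs are i.i.d., $\mathbb E[\Delta(ab)\Delta(b\varphi)]=\langle ab^2,\varphi\rangle/m$. All other terms in the expectation are $O(m^{-3/2})\|\varphi\|$. Consequently,

$$
y=\frac{t^2}{m}\bigl(\nu_jq_{j+2}+O(1)\,q_{j+1}+o(1)\bigr). \tag{14}
$$

Comparing with $\varphi=0$ in (13) shows that the chosen perturbation has norm $O(t^2/m)$. Comparing with the maximizer of the quadratic part then gives

$$
\varphi=(I-t^2b\otimes b)^{-1}y+o(t^2/m).
$$

Thus $\varphi$ also has the form (14).

*Step 3: the new residual.* Let $\Pi$ project onto $U_{j+1}^\perp$. Since $\Pi a=-\Pi\varphi$, the new second-moment operator is

$$
A^2\bigl(t^2\,\Pi b\otimes\Pi b+\Pi\varphi\otimes\Pi\varphi\bigr).
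$$

Here $\Pi b\to q_{j+1}$, and $\Pi\varphi=\varphi+O(\|\varphi\|^2)$ has norm $o(t)$. The top eigenvalue is therefore asymptotic to $A^2t^2$, with eigenvector tending to $q_{j+1}$ up to sign. By (14), the range tends to $\operatorname{span}(q_{j+1},q_{j+2})$, and the product of the two nonzero eigenvalues is asymptotic to $A^4t^2(\nu_jt^2/m)^2$. Hence

$$
A_{j+1}\sim A_jt_j,\qquad t_{j+1}\sim\nu_jt_j/m,
$$

which completes the induction.

Finally, (12) at stage $n$ gives $L_n\sim A_n^2(1+t_n^2)$, proving the stated order. For $n=2$, the constant is $A_0^2t_0^4\nu_0^2=\operatorname{Var}(x^2)/3$. ∎
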